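# Twice Sampling with Optimal Noise: Beyond the Gaussian Mechanism in Rényi Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much noise twice sampling needs. Xiao, Wan and Devadas introduced this mechanism, which samples first records and then coordinates, and computed its Rényi differential privacy (RDP) under Gaussian noise. Their bound deteriorates exponentially once the noise scale falls below the $l_\infty$ clipping threshold.

In this paper, we optimize over all noise distributions, including those with dependent coordinates. For every integer order, privacy budget and pair of sampling rates, we determine the minimal variance up to a universal constant, in all dimensions above an explicit threshold. A mixture of Laplace distributions attains it. In the high-dimensional limit, a one-dimensional convex program gives the optimum within a factor $1+1/d_0$, where $d_0$ is the squared ratio of the $l_2$ and $l_\infty$ thresholds. The optimal variance decays polynomially in the coordinate sampling rate, while that of any Gaussian decays only logarithmically. At small sampling rates, we replace the exponential in the privacy bound by a cubic, prove that the cubic is optimal, and solve the noise allocation problem for hybrid clipping up to constants.

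## 1 Introduction

A private release of a sum of vectors usually combines clipping, sampling and noise. In the *twice sampling* mechanism of Xiao, Wan and Devadas [1], each vector is clipped to $l_2$-norm $c_2$ and $l_\infty$-norm $c_\infty=c_2/\sqrt{d_0}$. Each record is kept with probability $q_1$, and each coordinate of a kept record with probability $q_2$. The twice-sampling theorem of [1] gives the order-$\alpha$ RDP parameter when $\mathcal N(0,\sigma^2I)$ is added to the sum. With $q=q_1q_2$, as $q_2\to0$ it becomes
$$\epsilon\sim\tfrac12\alpha q^2d_0\big(e^{c_\infty^2/\sigma^2}-1\big).\tag{1}$$
Two difficulties remain.

**Exponential Privacy Loss:** The desired rate $\alpha q^2c_2^2/\sigma^2$ follows from (1) only when $c_\infty=O(\sigma)$. Otherwise, a lower sampling rate saves very little noise.

**Unknown Optimality:** The optimality theorems of [1] compare Gaussians with Gaussians and involve no sampling. That paper leaves open whether other distributions do better. It also asks for a closed-form approximate solution of its noise allocation problem.

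This leads to three questions.

a). **What is the least noise that makes twice sampling private?**

b). **What does the best noise look like, and how far from it is the Gaussian?**

c). **How should noise be divided among the subspaces of a hybrid clipping?**

### Contributions and Paper Organization

a). Section 3 extends the twice-sampling theorem to arbitrary independent symmetric noise. Section 4.1 gives our main result, a formula for the optimal variance up to a universal constant (Theorem 4.1). Its lower bound is non-asymptotic and holds for every noise distribution on $\mathbb R^d$.

b). Section 4.2 shows that dependence between coordinates saves at most a factor $1+1/d_0$ as $d\to\infty$. Section 4.3 finds the exact asymptotics of the resulting one-dimensional program. At fixed privacy its value has order $q_2^{2\alpha/(3(\alpha-1))}$, whereas every Gaussian needs variance $\Omega(1/\log(1/q_2))$.

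c). Section 5 improves (1), at small sampling rates, to
$$\epsilon=\Theta\Big(\alpha q^2d_0\Big(\frac{c_\infty^2}{\sigma^2}+\frac{c_\infty^3}{\sigma^3}\Big)\Big).\tag{2}$$
This is optimal in every dimension $d\ge d_0$. It extends to hybrid clipping and gives a closed form for the total variance.

Sections 6 and 7 discuss related works and limitations. Proofs are in the appendices.

## 2 Preliminaries

**Rényi Divergence:** For an integer $k\ge2$, let $M_k(Q\|P)=\mathbb E_P(dQ/dP)^k$, with value $\infty$ unless $Q\ll P$. Set $M_0=M_1=1$. A mechanism is $(\alpha,\epsilon)$-RDP [2] if $M_\alpha\le e^{(\alpha-1)\epsilon}$, in both directions, between its outputs on datasets that differ by adding one record.

We use the following standard properties [3]. The quantity $M_k$ is at least 1, jointly convex, multiplicative over products, and nonincreasing under post-processing. It is lower semicontinuous under weak convergence. On $\mathbb R^{\mathbb N}$ it is the limit of its values on finite-dimensional marginals.

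Throughout, $\alpha\ge2$ and $d_0=c_2^2/c_\infty^2\ge1$ are integers, as in [1]. The budget $\epsilon>0$ and the rates $q_1,q_2\in(0,1]$ are arbitrary. The case $d_0=1$ is plain $l_2$ clipping. Write
$$\mathcal E=e^{(\alpha-1)\epsilon},\qquad w_k=\binom\alpha kq_1^k(1-q_1)^{\alpha-k}\quad(0\le k\le\alpha).$$

**Definition 2.1 (Twice Sampling).** Let $\mathsf S=\{s\in\mathbb R^d:\|s\|_2\le c_2,\ \|s\|_\infty\le c_\infty\}$. On clipped records $y_1,\dots,y_n\in\mathsf S$, the mechanism releases $\sum_i\eta_i\,\xi_i\circ y_i+Z$. Here $\eta_i\sim\mathrm{Ber}(q_1)$, $\xi_i\sim\mathrm{Ber}(q_2)^{\otimes d}$ and the noise $Z$ are independent, and $\circ$ is the coordinate-wise product.

Call $Z$ *private* if this mechanism is $(\alpha,\epsilon)$-RDP. Equivalently, $M_\alpha\le\mathcal E$ in both directions between $Z+\eta\,\xi\circ s$ and $Z$, for all $s\in\mathsf S$. The empty dataset shows necessity. Sufficiency holds because the other records add an independent vector.

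**Definition 2.2 (Optimal Variance).** $V_d=\inf\{\mathbb E\|Z\|_2^2/d: Z\text{ is private}\}$.

The set of private laws is convex and invariant under signed permutations of the coordinates. In lower bounds we may therefore *symmetrize* $Z$, making its law invariant under these maps without changing $\mathbb E\|Z\|_2^2$.

**Lemma 2.3 (Subsampling [4, 5, 6]).** *For $r\in(0,1]$ and $Q_r=(1-r)P+rQ$,*
$$M_k(Q_r\|P)=\sum_{j=0}^k\binom kjr^j(1-r)^{k-j}M_j(Q\|P).$$
*Moreover, $M_k(P\|Q_r)$ is at most the same sum with $M_j(Q\|P)$ replaced by $\max\{M_j(Q\|P),M_j(P\|Q)\}$.*

**Lemma 2.4 (Bounded Likelihood Ratio).** *If $|\log(dQ/dP)|\le x$, then $M_k(Q_r\|P)\le\exp\big(\binom k2r^2(e^x-1)^2\big)$.*

Both lemmas are known. Appendix A recalls their proofs.

## 3 A Warm-Up: Twice Sampling with Independent Noise

For a law $\nu$ on $\mathbb R$, let $\nu_t$ be its translate by $t$. Define
$$\rho_j(\nu,t)=M_j(\nu_t\|\nu),\qquad m_k(\nu,t)=\sum_{j=0}^k\binom kjq_2^j(1-q_2)^{k-j}\rho_j(\nu,t),$$
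$$F(\nu,t,N)=\sum_{k=0}^\alpha w_k\,m_k(\nu,t)^N.$$

**Theorem 3.1 (Privacy Amplification for General Noise).** *If $\nu$ is symmetric and*
$$F(\nu,t,c_2^2/t^2)\le\mathcal E\quad\text{for all }0<t\le c_\infty,\tag{3}$$
*then $\nu^{\otimes d}$ is private for every $d$.*

*Proof.* See Appendix A.

For a Gaussian, $\log m_k$ is convex in $t^2$ and vanishes at 0. Only $t=c_\infty$ then matters, and (3) is the bound of [1]. Other noises must handle every scale $t$, since a record may contain about $c_2^2/t^2$ coordinates of size $t$. We assign one mixture component to each scale
$$t_i=2^{-i}c_\infty,\qquad i=0,1,2,\dots$$
Let $\mathrm{Lap}(u)$ have density $f_u(x)=e^{-|x|/u}/(2u)$.

**Lemma 3.2 (Laplace Mixtures).** *Let $b>0$. For the indices with $t_i>b$, let $\pi_i>0$ satisfy $\sum\pi_i\le1$, and put*
$$\nu=\Big(1-\sum\pi_i\Big)\mathrm{Lap}(b)+\sum\pi_i\,\mathrm{Lap}(t_i).\tag{4}$$
*Its variance is at most $2b^2+2\sum\pi_it_i^2$. The ratio $L_t=d\nu_t/d\nu$ satisfies $|\log L_t|\le |t|/b$. If $|t|\le t_i$ and $t_i>b$, then also $L_t\le e\,t_i/(b\pi_i)$.*

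*Proof.* See Appendix A.

Thus a likelihood ratio $R$ at scale $t$ costs variance of order $b^2+t^3/(bR)$. The best choice has $b^3$ of order $t^3/R$, which explains the cubic in (2).

## 4 Sensitivity Geometry and Optimal Noise

### 4.1 The Optimal Variance

For $R\ge1$, let
$$G_k(R)=(1-q_2)^k+\sum_{j=1}^k\binom kjq_2^j(1-q_2)^{k-j}R^{j-1}.$$
By monotonicity, there are unique $\sigma_0>0$ and $R_i>1$ such that
$$\sum_kw_k\exp\Big(\binom k2\frac{q_2^2c_2^2}{\sigma_0^2}\Big)=\mathcal E,\qquad\sum_kw_k\,G_k(R_i)^{4^id_0}=\mathcal E.\tag{5}$$
Set
$$\sigma_1=\Big(\sum_{i\ge0}\frac{t_i^3}{R_i}\Big)^{1/3},\qquad\sigma_*=\max\{\sigma_0,\sigma_1\}.$$

**Theorem 4.1 (Optimal Noise for Twice Sampling).**

*(a) Take $b=3\sigma_*$ and $\pi_i=e\,t_i/(bR_{i+1})$ in (4). This law satisfies (3) and has variance at most $36\sigma_*^2$. Hence $\sqrt{V_d}\le6\sigma_*$ for every $d$.*

*(b) If $\lfloor d/4\rfloor\ge\max\{d_0,\ (\alpha-1)\epsilon+\alpha\log(1/q_1)\}$, then*
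$$\sqrt{V_d}\ \ge\ \frac{\sigma_*}{52}-\Big(\frac{c_\infty c_2^2}{d}\Big)^{1/3}.$$

*Proof.* See Appendix B.

In particular, $V_d=\Theta(\sigma_*^2)$ with universal constants once, in addition, $d\ge104^3c_\infty c_2^2/\sigma_*^3$. The term $\sigma_0$ is the cost of hiding records spread over many coordinates. The term $\sigma_1$ is the cost of hiding concentrated ones.

### 4.2 Independent Coordinates Are Almost Optimal

Let $U$ be the infimum of $\int x^2d\nu$ over symmetric laws satisfying (3). This is a convex program, because $m_k$ is convex in $\nu$ and $c_2^2/t^2\ge1$.

**Theorem 4.2 (Reduction to One Dimension).** *The sequence $V_d$ is nondecreasing, and its limit $V$ satisfies*
$$\sigma_0^2\le V\le U\le(1+1/d_0)\,V.$$

*Proof.* See Appendix C.

For the value $d_0=100$ used in the experiments of [1], the program is within one percent of the best dimension-free guarantee. Also, as $d_0\to\infty$ with $c_2$ fixed, the Gaussian variance required in [1] tends to $\sigma_0^2$. So in that limit the Gaussian is optimal among all noises, including the leading constant.

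### 4.3 Small Coordinate Sampling Rate

For fixed $d_0$ the situation is different. Define
$$\gamma=\frac1{\alpha-1},\qquad\Lambda=\log\Big(1+\frac{\mathcal E-1}{q_1^\alpha}\Big),\qquad\phi(t)=\big(e^{\Lambda t^2/c_2^2}-1\big)^{-\gamma},$$
$$I=\int_0^{c_\infty}t^2\phi(t)\,dt,\qquad\kappa=\frac{\big((2\gamma+2)/(2\gamma+3)\big)^\gamma}{\sqrt{2\gamma+3}\ \int_{-1}^1(1-x^2)^\gamma dx}.$$

**Theorem 4.3 (Sharp Asymptotics).** *As $q_2\to0$ with the other parameters fixed,*
$$U=(3+o(1))\,(\kappa I)^{2/3}\,q_2^{\frac{2\alpha}{3(\alpha-1)}}.$$
*In contrast, every private Gaussian vector, in any dimension and with any covariance, satisfies*
$$\frac{\mathbb E\|Z\|_2^2}{d}\ge(1-o(1))\frac{(\alpha-1)c_\infty^2}{2\log(1/q_2)}.$$

*Proof.* See Appendix D.

The Gaussian therefore loses an unbounded factor, even under plain $l_2$ clipping in arbitrarily high dimension.

## 5 Hybrid Clipping and Twice Sampling

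Following [1], split the coordinates into blocks of ranks $r_1,\dots,r_m$. Block $j$ has thresholds $c_{2j}$ and $c_{\infty j}$, where $d_{0j}=c_{2j}^2/c_{\infty j}^2\le r_j$ is an integer. The sensitivity set is the product of the block sets. For noise scales $\mathbf v=(v_1,\dots,v_m)$, put
$$B(\mathbf v)=\sum_jc_{2j}^2\Big(\frac1{v_j^2}+\frac{c_{\infty j}}{v_j^3}\Big).$$

**Theorem 5.1 (The Cubic Law).**

*(a) If $174\,\alpha q_2(1+B(\mathbf v))\le1$, there is a centered noise with independent coordinates, of variance at most $v_j^2$ in block $j$, that is private with $\epsilon=500\,\alpha q^2B(\mathbf v)$.*

*(b) If $\alpha q_1\le1$, every private noise with average second moment $v_j^2$ in block $j$ has $\epsilon\ge\min\{1/\alpha,\ \alpha q^2B(\mathbf v)/11000\}$.*

For one block this is (2). Optimizing over $\mathbf v$ gives a closed form.

**Corollary 5.2 (Noise Allocation).** *Let $A=\epsilon/(\alpha q^2)$. Suppose $\alpha q_1\le1$ and $174\,\alpha q_2(1+A)\le1$. Up to universal constants, the infimum of $\mathbb E\|Z\|_2^2$ over all private noises is*
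$$\frac1A\Big(\sum_jc_{2j}\sqrt{r_j}\Big)^2+\frac1{A^{2/3}}\Big(\sum_jr_j^{3/5}\big(c_{2j}^2c_{\infty j}\big)^{2/5}\Big)^{5/3}.$$

*Proof of both statements.* See Appendix E.

The first term is the hybrid clipping optimum of [1] with full $q^2$ amplification. The second is the unavoidable cost of allowing large coordinates.

## 6 Related Works

**Sampling and Privacy Amplification:** The closest work is [1]. Chen et al. [8] also analyze Gaussian noise under coordinate sampling, and use random rotations to make $d_0$ large. ModelMix [9] uses an $l_\infty$ constraint with a particular non-Gaussian perturbation. These works analyze prescribed noises. We know of no earlier matching lower bound over all noises under twice sampling.

**Optimal Noise:** Without sampling, Nikolov and Tang [10] and Do and Alabi [11] optimize the Gaussian covariance for general sensitivity sets. Wei, Bienstock and Polychroniadou [12] prove asymptotic optimality of the Gaussian mechanism in high dimension. Theorem 4.3 shows that coordinate sampling changes this picture.

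For one scalar under pure privacy, the balance between a narrow core and a light tail, with its exponent $2/3$, is due to Geng and Viswanath [13]. Harrison and Manurangsi [14] reach that exponent with a different multi-scale Laplace construction. Convex programs for scalar noise appear in [15, 16]. Our problem requires one noise to protect every sparsity level of a vector at once.

**Lower-Bound Techniques:** The guessing experiment in Appendix B is in the spirit of one-run auditing [17]. Nonnegative central moments of a likelihood ratio were used for upper bounds in [5, 1]. We use them for a lower bound on dependent noise. Appendix E uses the Hammersley–Chapman–Robbins inequality, which [10] applied to privacy. Appendix D uses the moment-entropy inequality of [18].

## 7 Conclusion and Limitations

We determined the optimal noise variance for twice sampling in high dimension up to a universal constant. Gaussian noise is optimal in the limit of strong $l_\infty$ clipping, and can be worse by an unbounded factor otherwise.

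**Limitations:** We treat integer orders and data-independent additive noise. As in [1], the objective excludes the sampling error, which is the same for every noise. The universal constants are large, and we claim no practical gain at the experimental settings of [1], where the noise scale already exceeds $c_\infty$. The optimum below the dimension threshold of Theorem 4.1, and for hybrid clipping, remains open outside the small-rate regime of Section 5.

## A Proofs for Sections 2 and 3

In all appendices we abbreviate $a=c_\infty$, $c=c_2$ and $\theta=q_2$.

**Proof of Lemma 2.3.** The identity is the binomial theorem. For the reverse direction we follow [6], and may assume that $P$ and $Q$ are mutually absolutely continuous. For $x>0$ put
$$X=1-r+rx\ge x^r,\qquad Y=1-r+r/x\ge x^{-r},\qquad\lambda=\frac{r(2k-1)}{r(2k-1)+3(1-r)}.$$
The function $h(x)=(1-\lambda)X^k+\lambda xY^k-X^{1-k}$ satisfies
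$$\frac{h''(x)}{k(k-1)r^2}=(1-\lambda)X^{k-2}+\lambda x^{-3}Y^{k-2}-X^{-k-1}.$$
By weighted AM–GM, the sum of the first two terms, multiplied by $X^{k+1}$, is at least $x^{r(2k-1)-\lambda(3+2r(k-2))}=1$. So $h$ is convex, and $\mathbb E_Ph(dQ/dP)\ge h(1)=0$. This says
$$M_k(P\|Q_r)\le(1-\lambda)M_k(Q_r\|P)+\lambda M_k\big((1-r)Q+rP\,\|\,Q\big).$$
Apply the identity to both terms. ∎

**Proof of Lemma 2.4.** Since $1-r+re^{-x}\ge(1-r+re^x)^{-1}$, we have $|\log(dQ_r/dP)|\le y:=r(e^x-1)$. By [7], a log-likelihood ratio bounded by $y$ in absolute value gives $M_k\le\exp(\binom k2y^2)$. ∎

**Proof of Theorem 3.1.** Suppose the coordinates of $Z$ are independent with symmetric laws $\nu^{(i)}$. By reflection, $\rho_j$ is even in $t$ and is the same in both directions. Apply Lemma 2.3 to each coordinate with rate $\theta$, take the product, and apply it again with rate $q_1$. Both directions of $M_\alpha$ between $Z+\eta\,\xi\circ s$ and $Z$ are then at most
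$$\sum_kw_k\prod_im_k(\nu^{(i)},|s_i|).\tag{6}$$
Now take $\nu^{(i)}=\nu$ and $\lambda_i=s_i^2/c^2$, omitting zero coordinates. Weighted AM–GM gives
$$\prod_im_k(\nu,|s_i|)\le\sum_i\lambda_i\,m_k(\nu,|s_i|)^{c^2/s_i^2}+1-\sum_i\lambda_i.$$
Summing against $w_k$ and using (3) bounds (6) by $\mathcal E$. ∎

**Proof of Lemma 3.2.** The law $\mathrm{Lap}(u)$ has variance $2u^2$, and $f_u(x-t)\le e^{|t|/u}f_u(x)$. These facts give the first two claims.

Let $|t|\le t_i$ and $R=e\,t_i/(b\pi_i)\ge e$. For $b\le u\le t_i$,
$$f_u(x-t)\le(t_i/b)f_{t_i}(x-t)\le R\,\pi_if_{t_i}(x).$$
These components have total weight at most 1, so together they contribute at most $R\pi_if_{t_i}(x)$. Each component with $u>t_i$ satisfies $f_u(x-t)\le Rf_u(x)$. Adding the contributions gives $L_t\le R$. ∎

## B Proof of Theorem 4.1

Write $N_i=4^id_0=c^2/t_i^2$.

### B.1 The upper bound

Since $t_i=2t_{i+1}$ and $b\ge3\sigma_1$,
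$$\sum\pi_it_i^2\le8e\,\sigma_1^3/b\le b^2.$$
Only indices with $t_i>b$ occur, so $\sum\pi_i\le1$. The variance is at most $4b^2=36\sigma_*^2$.

For $t\le b$, we have $e^{t/b}-1\le2t/b$. Lemmas 2.4 and 3.2 give $m_k^{c^2/t^2}\le\exp(4\binom k2\theta^2c^2/b^2)$. As $b\ge2\sigma_0$, condition (3) follows from (5).

For $b<t\le a$, choose $i$ with $t_{i+1}<t\le t_i$. Then $L_t\le R_{i+1}$, so $\rho_j\le R_{i+1}^{j-1}$ for $j\ge1$, and $m_k\le G_k(R_{i+1})$. As $c^2/t^2\le N_{i+1}$, condition (3) again follows from (5). ∎

### B.2 Two lemmas

The first lemma handles dependence between coordinates.

**Lemma B.1.** *Let $0<p\le1/2$ and $\delta>0$. Let $\delta_1,\dots,\delta_{4N}\in[0,1-p]$ be exchangeable random variables with $\Pr(\delta_1\ge\delta)\ge1/2$. Put $P=\mathrm{Ber}(p)^{\otimes N}$ and $Q=\mathbb E\bigotimes_{g\le N}\mathrm{Ber}(p+\delta_g)$. Then*
$$M_k(Q\|P)\ge M_k\big(\mathrm{Ber}(p+\delta/4)\,\|\,\mathrm{Ber}(p)\big)^N.$$

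*Proof.* For $h\sim P$, let $\varphi_g=(h_g-p)/(p(1-p))$. These variables are independent, and
$$\mathbb E\varphi_g^j=p^{1-j}+(-1)^j(1-p)^{1-j}\ge0\qquad(j\ge0).$$
Moreover,
$$\frac{dQ}{dP}=\sum_{T\subseteq[N]}x_T\prod_{g\in T}\varphi_g,\qquad x_T=\mathbb E\prod_{g\in T}\delta_g.$$
Hence $M_k(Q\|P)$ is a polynomial in the $x_T$ with nonnegative coefficients. The product law $\mathrm{Ber}(p+\delta/4)^{\otimes N}$ has $x_T=(\delta/4)^{|T|}$, so it suffices to prove $x_T\ge(\delta/4)^{|T|}$.

Let $K$ count the indices $g\le4N$ with $\delta_g\ge\delta$, so that $\mathbb EK\ge2N$. The function $x\mapsto\prod_{i=0}^{l-1}(x-i)_+$ is convex. For $|T|=l\le N$, exchangeability and Jensen's inequality give
$$x_T\ge\delta^l\,\mathbb E\prod_{i=0}^{l-1}\frac{(K-i)_+}{4N-i}\ge\delta^l\prod_{i=0}^{l-1}\frac{2N-i}{4N-i}\ge(\delta/4)^l.\qquad∎$$

The second lemma finds a rare set that a shift can enter but cannot leave.

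**Lemma B.2.** *Let $X$ be symmetric with variance $\sigma^2>0$, and let $T\ge12\sigma$. There is $t\in[T/2,T]$ such that $J=\bigcup_{l\ge1}(lt-3\sigma,\,lt+3\sigma)$ satisfies*
$$\Pr(X\in J)\le\frac{24\sigma}{T}\Pr(X>T/4).$$
*Also $J\subset(T/4,\infty)$, $J+t\subset J$, and $(-3\sigma,3\sigma)+t\subset J$.*

*Proof.* The inclusions hold for every $t\in[T/2,T]$. Choose $t$ uniformly in this interval and fix $x>T/4$.

An integer $l\ge1$ can satisfy $|x-lt|<3\sigma$ only if $l/2-1/4<x/T<l+1/4$. If $l_0$ is the least such integer, all of them lie in $[l_0,2l_0]$. Each accounts for a set of $t$ of length at most $6\sigma/l$, so the total length is at most $12\sigma$. Thus $\Pr_t(x\in J)\le24\sigma/T$. Now average over $X$. ∎

### B.3 The lower bound

Let $Z$ be private and symmetrized, with coordinate variance $\sigma^2$. We may assume $\sigma<\infty$, and privacy forces $\sigma>0$. Put $\omega=(ac^2/d)^{1/3}$ and $M_k(s)=M_k(Z+\xi\circ s\,\|\,Z)$. By Lemma 2.3,
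$$\sum_kw_kM_k(s)\le\mathcal E\qquad(s\in\mathsf S).\tag{7}$$

**Step 1: spread records.** Let $N=\lfloor d/4\rfloor$, $t=c/\sqrt N\le a$ and $u=\max\{\sigma,t/2\}$. Let $s$ equal $t$ on the first $N$ coordinates and 0 elsewhere. Post-process an output $Y$ into the bits $h_g=\mathbf 1\{Y_g>T_g\}$, $g\le N$, where the $T_g$ are independent and uniform on $[-4u,4u]$.

Given the absolute values of the coordinates of $Z$, the bits are independent. Without the record they are fair. Under $Z+\xi\circ s$, bit $g$ has mean $1/2+\delta_g$, where $\delta_g\ge0$ is a fixed function of $|Z_g|$. Use the same function to define $\delta_g$ for all $g\le4N$. If $|Z_g|\le2u$, which has probability at least $3/4$, then $\delta_g=\theta t/(8u)$.

With $x=\theta t/(16u)$, Lemma B.1 gives
$$M_k(s)\ge\Big(\frac{(1+x)^k+(1-x)^k}2\Big)^N\ge\Big(1+\binom k2x^2\Big)^N.$$
By (7) and the hypothesis on $d$, we have $M_\alpha(s)\le\mathcal E/q_1^\alpha\le e^N$. Hence $\binom k2x^2\le e-1$ for all $k\le\alpha$. Since $\log(1+y)\ge y/2$ on $[0,e-1]$,
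$$M_k(s)\ge\exp\Big(\binom k2\frac{\theta^2c^2}{512u^2}\Big).$$
Comparing (7) with (5) gives $\sigma_0\le23u$. Finally, $N\ge d/8$ and $c/\sqrt d\le a$ imply $t/2\le\sqrt2\,c/\sqrt d\le\sqrt2\,\omega$. Therefore
$$\sigma_0\le23\sigma+33\omega.\tag{8}$$

**Step 2: one scale of concentrated records.** Fix $i$ with $t_i\ge12\sigma$. Take $t$ and $J$ from Lemma B.2 with $X=Z_1$ and $T=t_i$. Put
$$\beta_i=\Pr(Z_1\in J),\qquad D=\Big\lfloor\min\Big\{\frac1{4\beta_i},\frac d{4N_i}\Big\}\Big\rfloor.$$
We claim that $D\le128R_i$. Since $R_i>1$, we may assume $D\ge128$.

Form $4N_i$ disjoint groups of $D$ coordinates. Let $s$ equal $t$ on the first coordinate of each of the first $N_i$ groups, and 0 elsewhere. Then $s\in\mathsf S$.

In each of these $N_i$ groups, pick a coordinate uniformly among those whose output lies in $J$. If there is none, pick uniformly from the whole group. Let $h_g$ indicate that the first coordinate was picked.

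Condition on the multiset of values of $Z$ in each group. The arrangements within the groups are independent and uniform. Without the record, the $h_g$ are therefore independent $\mathrm{Ber}(p)$ variables, with $p=1/D$. Under $Z+\xi\circ s$ they are independent with means $p+\delta_g$, where $\delta_g$ is a fixed function of the multiset of group $g$. This function defines $\delta_g$ for all $4N_i$ groups. We have $\delta_g\ge0$ because $J+t\subset J$.

Suppose a group has no value in $J$ and at least half of its values in $(-3\sigma,3\sigma)$. Then $\delta_g\ge\theta(1-p)/2$. By the union bound and the inequalities of Chebyshev and Markov, this event has probability at least $1-D\beta_i-2/9\ge1/2$. Lemma B.1 now gives
$$M_k(s)\ge\Big(1+\sum_{j=2}^k\binom kj(\theta/8)^j\mu_j(D)\Big)^{N_i},$$
where
$$\mu_j(R)=(1-1/R)\big((R-1)^{j-1}+(-1)^j\big).$$
Here $\mu_j(R)=\mathbb E(L-1)^j$ for a variable $L$ that equals $R$ with probability $1/R$ and 0 otherwise. The same variable gives
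$$G_k(R)=\mathbb E(1-\theta+\theta L)^k=1+\sum_{j=2}^k\binom kj\theta^j\mu_j(R).$$

For $j\ge2$ we have $\mu_j(D)\ge(D/2)^{j-1}$, and $\mu_j(R)\le R^{j-2}\mu_2(R)\le R^{j-1}$ for all $R\ge1$. Since $8^j\le64^{j-1}$, it follows that $8^{-j}\mu_j(D)\ge\mu_j(D/128)$. Thus $M_k(s)\ge G_k(D/128)^{N_i}$. Comparing (7) with (5) proves the claim.

The claim gives $D+1\le129R_i$, and so
$$1/R_i\le516\,(\beta_i+N_i/d).\tag{9}$$

**Step 3: summing the scales.** Geometric summation gives
$$\sum_it_i^2\Pr(Z_1>t_i/4)\le\tfrac43\cdot16\,\mathbb E(Z_1)_+^2=\tfrac{32}3\sigma^2.$$
By Lemma B.2, $\sum_{t_i\ge12\sigma}t_i^3\beta_i\le256\sigma^3$. Also $\sum_it_i^3N_i=2ac^2$. Use (9) when $t_i\ge12\sigma$, and $R_i>1$ otherwise. This yields
$$\sigma_1^3\le\tfrac87(12\sigma)^3+516\,(256\sigma^3+2\omega^3)\le(52\sigma+11\omega)^3.$$
Together with (8), we obtain $\sigma_*\le52(\sigma+\omega)$, which proves (b). ∎

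## C Proof of Theorem 4.2

Theorem 3.1 gives $V_d\le U$, and $U<\infty$ by Theorem 4.1(a). Deleting a coordinate of a symmetrized private noise leaves a private noise with the same coordinate variance. Hence $V_d$ is nondecreasing and $V\le U$.

**An infinite exchangeable noise.** For each $d$, choose a symmetrized private noise with coordinate variance at most $V+1/d$, and pad it with zeros. These laws are tight on $\mathbb R^{\mathbb N}$. A subsequential limit $Z$ is exchangeable, and the law $\bar\nu$ of $Z_1$ is symmetric with variance $\sigma^2\le V$. By the continuity properties in Section 2,
$$M_\alpha(Z+\eta\,\xi\circ s\,\|\,Z)\le\mathcal E$$
for every finitely supported $s$ with $\|s\|_2\le c$ and $\|s\|_\infty\le a$.

By de Finetti's theorem, the coordinates are i.i.d. given a random law $\boldsymbol\nu$, which is the almost sure limit of their empirical distributions. Changing finitely many coordinates does not change this limit. So $\boldsymbol\nu$ is a function of the output, with the same distribution whether or not the record is present.

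Fix $0<t\le a$. Let $s$ have $N=\lfloor c^2/t^2\rfloor\ge1$ entries equal to $t$, and no other nonzero entries. Post-process the output to $\boldsymbol\nu$ and these $N$ coordinates. Lemma 2.3, applied conditionally on $\boldsymbol\nu$, and Jensen's inequality give
$$\mathcal E\ge\sum_kw_k\,\mathbb E\big[m_k(\boldsymbol\nu,t)^N\big]\ge\sum_kw_k\big(\mathbb E\,m_k(\boldsymbol\nu,t)\big)^N\ge F(\bar\nu,t,\lfloor c^2/t^2\rfloor).\tag{10}$$
The last step is joint convexity of $M_k$.

**Removing the rounding.** Let $\lambda^2=1+1/d_0$, and let $\nu$ be the law of $\lambda Z_1$. For $t\le a$ we have $c^2/t^2\ge d_0$, so $\lfloor\lambda^2c^2/t^2\rfloor\ge c^2/t^2$. Since $m_k(\nu,t)=m_k(\bar\nu,t/\lambda)\ge1$, inequality (10) at $t/\lambda$ shows that $\nu$ satisfies (3). Thus $U\le(1+1/d_0)V$.

**The bound $V\ge\sigma_0^2$.** By (10), $\sigma>0$. For $L,y\ge0$ we have $L^k\ge kLy^{k-1}-(k-1)y^k$. Take $L$ to be the likelihood ratio of $(1-\theta)\bar\nu+\theta\bar\nu_t$ to $\bar\nu$. Take $y=1+t\,h(x)$, where $h$ is bounded with two bounded derivatives. Taylor expansion as $t\to0$ gives
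$$m_k(\bar\nu,t)\ge1+k(k-1)t^2\Big(\theta\,\mathbb Eh'(Z_1)-\tfrac12\mathbb Eh(Z_1)^2\Big)+O(t^3).$$
Choose $h(x)=\theta\sigma^{-2}K\tanh(x/K)$. Letting first $t\to0$ and then $K\to\infty$ in (10) yields
$$\sum_kw_k\exp\Big(\binom k2\frac{\theta^2c^2}{\sigma^2}\Big)\le\mathcal E.$$
Hence $\sigma\ge\sigma_0$. ∎

## D Proof of Theorem 4.3

Put $\lambda=\theta^{\alpha\gamma}$, so that $\theta^\alpha=\lambda^{\alpha-1}$. We must show $U\sim3(\kappa I\lambda)^{2/3}$.

The moment-entropy inequality [18] states that, among probability densities $g$ on $\mathbb R$, the product $(\int x^2g)^{1/2}(\int g^\alpha)^\gamma$ is minimized by $g\propto(1-x^2)_+^\gamma$. Evaluating the product at this density gives
$$\Big(\int x^2g\Big)^{1/2}\Big(\int g^\alpha\Big)^\gamma\ge\kappa.\tag{11}$$

### D.1 The lower bound

Let $\nu$ be symmetric, satisfy (3), and have variance $\sigma^2$. We may assume $\sigma^2\le4(\kappa I\lambda)^{2/3}$, so $\sigma\to0$.

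Since all $m_k$ and $\rho_j$ are at least 1, keeping only the terms $k=j=\alpha$ in $F-1$ gives
$$\theta^\alpha(\rho_\alpha(\nu,t)-1)\le e^{\Lambda t^2/c^2}-1.$$
Fix $\delta\in(0,a)$. Uniformly for $t\in[\delta,a]$, it follows that $\rho_\alpha^{-\gamma}\ge(1-o(1))\lambda\phi(t)$.

Finiteness of $\rho_\alpha$ and symmetry give $\nu\ll\nu_t$ for $0<t\le a$. A Lebesgue-null set is $\nu_t$-null for almost every $t$, so $\nu$ has an even density $f$.

Let $r=\sqrt\sigma$ and $f_0=\min\{f,K\}\mathbf 1_{[-r,r]}$, with $K$ so large that $\int f_0\ge1-2\sigma$. Put $H=\int f_0^\alpha$ and $b^2=\int x^2f_0$. By (11), $H^\gamma\ge(1-o(1))\kappa/b$. Jensen's inequality for the probability density $f_0^\alpha/H$ gives
$$\rho_\alpha(\nu,t)\ge\int f_0(x)^\alpha f(x+t)^{1-\alpha}dx\ge H\Big(\int\frac{f_0(x)^\alpha}Hf(x+t)\,dx\Big)^{1-\alpha}.$$
So the last integral is at least $(1-o(1))\kappa\lambda\phi(t)/b$ on $[\delta,a]$.

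Multiply by $t^2$ and integrate over $[\delta,a]$. For $|x|\le r$, we have $x+t>r$ and $x+t=(1+o(1))t$. Therefore
$$\int_r^\infty y^2f(y)\,dy\ge(1-o(1))\frac{\kappa\lambda I_\delta}b,\qquad I_\delta=\int_\delta^at^2\phi(t)\,dt.$$
By symmetry and AM–GM,
$$\sigma^2\ge b^2+(2-o(1))\kappa\lambda I_\delta/b\ge(3-o(1))(\kappa\lambda I_\delta)^{2/3}.$$
Now let $\delta\to0$.

### D.2 The upper bound

Fix a small $\zeta>0$. Constants $C$ below may depend on $\zeta$ and the fixed parameters, but not on $\theta$ or $t$.

Convolve the extremal density in (11) with a narrow Laplace density and rescale. This gives an even density $g$ of variance 1 such that $\log g$ is Lipschitz, $g(x)\le Ce^{-|x|}$, and $(\int g^\alpha)^\gamma\le(1+\zeta)\kappa$.

Let $\psi(x)=\phi(x)+\zeta x^{-5/2}$ on $(0,a]$, and $\psi(x)=\psi(a)e^{-(x-a)/\zeta}$ for $x>a$. This function is decreasing, and
$$C^{-1}x^{-5/2}e^{-Cx}\le\psi(x)\le Cx^{-5/2},\qquad|(\log\psi)'(x)|\le C(1+1/x),\qquad\int_0^\infty x^2\psi=I+O(\zeta).$$
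Set $b=(\kappa I\lambda)^{1/3}$ and $K=(1+\zeta)^2\kappa\lambda/b=(1+\zeta)^2b^2/I$. Let $\nu$ have density
$$f=(1-\pi)g_b+K\psi_b,\qquad g_b(x)=g(x/b)/b,\qquad\psi_b(x)=\psi(\max\{|x|,b\}),$$
where $\pi=K\int\psi_b=O(\sqrt b)$. Its variance is at most $(3+O(\zeta))b^2$. It remains to verify (3) for small $\theta$.

**Shifts $t\le b$.** Since $|(\log f)'|\le C/b$, Lemma 2.4 gives $m_k^{c^2/t^2}\le\exp(C\theta^2/b^2)$. This tends to 1 because $\alpha\gamma\le2$.

**A bound for $b<t\le a$.** We claim that $f(x-t)/f(x)\le Ct^{5/2}/\lambda$. Recall that $\lambda$ is a constant multiple of $b^3$.

For $|x|\le2t$, the claim follows from $f\le C/b$ and $f(x)\ge K\psi(2t)$. For $|x|>2t$, the derivative bound gives $\psi_b(x-t)\le C\psi_b(x)$, and
$$\frac{g_b(x-t)}{K\psi_b(x)}\le Cb^{-3}|x|^{5/2}e^{C|x|-|x|/(2b)}\le Cb^{-1/2}.$$
Both ratios are at most $Ct^{5/2}/\lambda$, which proves the claim. The same two cases show that $\psi_b(x-t)\le Cb^{-5/2}\psi_b(x)$ for all $x$.

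For $2\le j\le\alpha$, the claim yields
$$\theta^j\rho_j\le C\theta^j\lambda^{1-j}t^{5/2}=C\theta^{(\alpha-j)\gamma}t^{5/2}.$$
Since $m_k-1\le\sum_{j=2}^k\binom kj\theta^j\rho_j$, we get, uniformly in $t$,
$$m_k^{c^2/t^2}\to1\quad(k<\alpha),\qquad m_\alpha\le1+\theta^\alpha\rho_\alpha+o(1)\,t^2.\tag{12}$$
Also $\theta^\alpha\rho_\alpha\le Ct^{5/2}$. Hence there is a fixed $\delta\in(0,a)$ such that $m_\alpha^{c^2/t^2}\le e^{\Lambda/2}$ for $b<t\le\delta$ and small $\theta$.

**Shifts $\delta\le t\le a$.** Use $f\ge K\psi_b$ in the denominator of $\rho_\alpha$. Minkowski's inequality gives
$$\rho_\alpha^{1/\alpha}\le\Big((bK)^{1-\alpha}\int g(y)^\alpha\psi_b(t+by)^{1-\alpha}dy\Big)^{1/\alpha}+\Big(\pi\,(Cb^{-5/2})^{\alpha-1}\Big)^{1/\alpha}.$$
The second bracket is $o(\lambda^{1-\alpha})$. Since $1/\psi_b(x)\le Ce^{C|x|}$, dominated convergence shows that the integral tends to $\psi(t)^{1-\alpha}\int g^\alpha$, uniformly on $[\delta,a]$. As $\psi\ge\phi$ there,
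$$\theta^\alpha\rho_\alpha\le(1+o(1))(1+\zeta)^{1-\alpha}\big(e^{\Lambda t^2/c^2}-1\big).$$

Combining the ranges and using (12), we obtain
$$\limsup_{\theta\to0}\ \sup_{0<t\le a}F(\nu,t,c^2/t^2)<1-q_1^\alpha+q_1^\alpha e^\Lambda=\mathcal E.$$
So (3) holds for small $\theta$. Letting $\zeta\to0$ completes the upper bound.

### D.3 Gaussian noise

Let $Z$ be Gaussian and private, with $\mathbb E\|Z\|_2^2=d\sigma^2$. Some coordinate has variance at most $\sigma^2$. Take a record equal to $a$ on that coordinate and 0 elsewhere, and observe only that coordinate. Lemma 2.3 with rate $q$ gives
$$\mathcal E-1\ge q^\alpha\Big(e^{\binom\alpha2a^2/\sigma^2}-1\Big).$$
Solving for $\sigma^2$ proves the last assertion. ∎

## E Proof of Theorem 5.1 and Corollary 5.2

Write $B=B(\mathbf v)$. Within one block, drop the index $j$ and put $u=a/v$. The block contributes $d_0(u^2+u^3)$ to $B$.

**Part (a).** In each block use (4) with $b=v/2$ and $\pi_i=b^2/(2at_i)$. Then $\sum\pi_it_i^2\le b^2$, so $\sum\pi_i\le1$ and the variance is at most $v^2$.

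For $t\le b$, Lemma 3.2 gives $|L_t-1|\le4t/v\le2$. For $b<t\le a$, choose $i$ with $t_{i+1}<t\le t_i$. Then
$$L_t\le2e\,at_i^2/b^3\le174\,at^2/v^3.$$
With $W=174(1+B)$, both cases give
$$|L_t-1|\le W,\qquad\mathbb E(L_t-1)^2\le174\,t^2(v^{-2}+av^{-3}).$$

Expand $m_k=\mathbb E(1+\theta(L_t-1))^k$, and use $\binom kl\le\binom k2\binom{k-2}{l-2}$ for $l\ge2$. Since $\alpha\theta W\le1$,
$$m_k-1\le\binom k2\theta^2(1+\theta W)^{k-2}\,\mathbb E(L_t-1)^2\le e\binom k2\theta^2\,\mathbb E(L_t-1)^2.$$
The product in (6) is therefore at most $e^{x_k}\le1+2x_k$, where $x_k=174e\binom k2\theta^2B\le1$. Since $\sum_kw_k\binom k2=\binom\alpha2q_1^2$, expression (6) is at most $1+174e\,\alpha(\alpha-1)q^2B$. Taking logarithms proves (a).

**Part (b).** Symmetrize $Z$ within each block. For a coordinate $X$ of variance $v^2$, we claim that there are $0<t\le a$ and an odd function $h$ with
$$\frac{(\mathbb Eh(X+t))^2}{\mathbb Eh(X)^2}\ge\frac{u^2+u^3}{1000}.\tag{13}$$

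If $u<12$, take $t=a$ and $h(x)=x$. The ratio is then $u^2$.

If $u\ge12$, apply Lemma B.2 with $T=a$, and take $h=\mathbf 1_J-\mathbf 1_{-J}$. Then $h(x+t)\ge h(x)$ everywhere, and the difference is 1 on $(-3v,3v)$. So $\mathbb Eh(X+t)\ge8/9$. Chebyshev's inequality and Lemma B.2 give $\mathbb Eh(X)^2\le384/u^3$, and privacy forces this expectation to be positive. The ratio is at least $u^3/486$. This proves (13).

Let $s$ take the value $t$ of block $j$ on $d_{0j}$ coordinates of that block, and 0 elsewhere. Summing over the support of $s$, put
$$H(y)=\sum_i\frac{\mathbb Eh_i(Z_i+s_i)}{\mathbb Eh_i(Z_i)^2}\,h_i(y_i).$$
By sign invariance, the variables $h_i(Z_i)$ are centered and uncorrelated. Cauchy–Schwarz and (13) give
$$M_2(s)-1\ge\frac{(\mathbb EH(Z+\xi\circ s))^2}{\mathbb EH(Z)^2}\ge\frac{\theta^2B}{1000}.$$
Since $\alpha q_1\le1$, we have $w_2\ge\binom\alpha2q_1^2/e$. By (7),
$$\mathcal E-1\ge w_2(M_2(s)-1)\ge\frac{\alpha(\alpha-1)q^2B}{2000e}.$$
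If $\epsilon<1/\alpha$, then $\mathcal E-1\le2(\alpha-1)\epsilon$, and (b) follows. ∎

**Corollary 5.2.** The hypotheses give $\alpha\epsilon=(\alpha q)^2A<1$. By Theorem 5.1, $B(\mathbf v)\le11000A$ is necessary and $B(\mathbf v)\le A/500$ is sufficient.

By Hölder's inequality and its equality case, the minimum of $\sum r_jv_j^2$ subject to $\sum c_{2j}^2v_j^{-2}\le A$ is the first term of the corollary. The minimum subject to $\sum c_{2j}^2c_{\infty j}v_j^{-3}\le A$ is the second. Each is therefore a lower bound, up to a constant. For the upper bound, take the coordinate-wise maximum of the two minimizers with $A/1000$ in place of $A$. ∎
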